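# Permutation mixtures of finite χ² diameter are nearly dominated by their i.i.d. approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb P_n$ be the law of $n$ independent observations listed in random order, and let $\mathbb Q_n$ be the i.i.d. law with the same marginals. Han and Niles-Weed bounded $\chi^2(\mathbb P_n\|\mathbb Q_n)$ uniformly in $n$ when the components come from a family of finite $\chi^2$ diameter. Under the same hypothesis, we show that $\mathbb P_n(E)$ is at most a constant times $\mathbb Q_n(E)$, plus $2\exp(-cn^{1/3})$, for every event $E$. The exponent $1/3$ is optimal over families of bounded diameter. We also bound, uniformly in $n$, the Rényi divergence of every finite order and the reverse divergence $\mathsf{KL}(\mathbb Q_n\|\mathbb P_n)$. In particular, the two models are mutually contiguous. The main tool is an upper bound on the permanent of a strict contraction in terms of its singular values.

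## 1 Introduction

Take $n/2$ observations from $\mathcal N(\mu,1)$ and $n/2$ from $\mathcal N(-\mu,1)$, shuffle them, and call the resulting law $\mathbb P_n$. Let $\mathbb Q_n$ be the law of $n$ i.i.d. draws from the equal mixture of the two Gaussians. Han and Niles-Weed [HNW26a] proved that $\chi^2(\mathbb P_n\|\mathbb Q_n)$ stays bounded as $n$ grows. By Cauchy–Schwarz, every event $E$ then satisfies
$$\mathbb P_n(E)\le K_\mu\sqrt{\mathbb Q_n(E)}.$$
An error probability $q$ in the i.i.d. model thus becomes $\sqrt q$ in the shuffled model. Is this loss necessary? A uniform bound on the likelihood ratio would remove it, but no such bound holds: if half of the coordinates tend to $+\infty$ and the others to $-\infty$, the ratio tends to $2^n/\binom n{n/2}\asymp\sqrt n$. Our results show that nevertheless
$$\mathbb P_n(E)\le K_\mu\,\mathbb Q_n(E)+2e^{-c_\mu n^{1/3}}.$$

We prove this for general permutation mixtures, whose components may all be distinct. Given $P_1,\dots,P_n$ in a family $\mathcal P$, put
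$$\mathbb P_n=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nP_{\pi(i)}\Big],\qquad \overline P=\frac1n\sum_{i=1}^nP_i,\qquad \mathbb Q_n=\overline P^{\otimes n}.$$
Our bounds use the same three parameters as [HNW26a].

**Definition 1.1.** The $\chi^2$ capacity, $\chi^2$ diameter and maximum Hellinger singularity of $\mathcal P$ are
$$\mathsf C=\sup_\rho\mathbb E_{P\sim\rho}\,\chi^2\big(P\,\|\,\mathbb E_{P'\sim\rho}P'\big),\qquad \mathsf D=\sup_{P,P'\in\mathcal P}\chi^2(P\|P'),\qquad \Delta=\sup_{P,P'\in\mathcal P}\Big(\int\sqrt{\mathrm dP\,\mathrm dP'}\Big)^{-2},$$
where $\rho$ ranges over priors on $\mathcal P$.

One has $\mathsf C\le\mathsf D$ and $\Delta\le1+\mathsf D$. The main theorem of [HNW26a] states that
$$\chi^2(\mathbb P_n\|\mathbb Q_n)\le\min\Big\{10\sum_{\ell=2}^n\mathsf C^\ell,\ (e\Delta)^{\mathsf C}-1,\ (1+\mathsf D)^{1+\mathsf C}-1\Big\}.\tag{1}$$
This controls the second moment of $L=\mathrm d\mathbb P_n/\mathrm d\mathbb Q_n$. Our main theorem controls the upper tail of $L$, all of its positive moments, and its lower tail. Write $\mathsf R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(\mathrm dP/\mathrm dQ)^\alpha$ for the Rényi divergence, so that $\mathsf R_2=\log(1+\chi^2)$.

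**Theorem 1.2.** Suppose that $0<\mathsf C<\infty$ and $\Delta<\infty$, and put
$$\mathsf V=\frac{\mathsf C}2\log\min\Big\{\Delta,\frac{e\mathsf D}{\mathsf C}\Big\}.$$
The following hold for all $n$ and all $P_1,\dots,P_n\in\mathcal P$, with an absolute constant $K$.

1. *(Domination.)* If $\mathsf D<\infty$, then for every event $E$,
$$\mathbb P_n(E)\le e^{\mathsf V+K(1+\mathsf C)}\,\mathbb Q_n(E)+2\exp(-c_{\mathsf D}n^{1/3}),\tag{2}$$
where $c_{\mathsf D}>0$ depends only on an upper bound for $\mathsf D$.

2. *(All finite orders.)* For every $\alpha\in[2,\infty)$,
$$\mathsf R_\alpha(\mathbb P_n\|\mathbb Q_n)\le\mathsf V+K\alpha^2e^\alpha(1+\mathsf C).\tag{3}$$
If $\mathsf C\le1/2$, then also $\mathsf R_\alpha(\mathbb P_n\|\mathbb Q_n)\le K_\alpha\mathsf C^2$, where $K_\alpha$ depends only on $\alpha$.

3. *(Reverse direction.)* If $\mathsf D<\infty$, then
$$\mathsf{KL}(\mathbb Q_n\|\mathbb P_n)\le(17+8\mathsf C)\,\mathsf D.\tag{4}$$

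The leading term $\mathsf V$ does not depend on $\alpha$. Already at $\alpha=2$, and up to the factor $e^{O(1+\mathsf C)}$, it replaces the exponent $1+\mathsf C$ in (1) by $\mathsf C/2$ and the base $1+\mathsf D$ by $\mathsf D/\mathsf C$. We have not optimized $K$, so (1) can be numerically smaller for moderate parameters.

Section 7 shows that the term $\frac{\mathsf C}2\log(\mathsf D/\mathsf C)$ in (2) and (3) is optimal up to $O(\mathsf C)$. It also shows that the exponent $1/3$ in (2), the exponential rate $e^\alpha$ in (3), and the linear growth in $\mathsf D$ in (4) cannot be improved.

**Corollary 1.3.** Fix a family $\mathcal P$.

1. If $\mathsf C,\Delta<\infty$ and $\mathbb Q_n(E_n)\to0$, then $\mathbb P_n(E_n)\le\mathbb Q_n(E_n)^{1-o(1)}$.
2. If $\mathsf D<\infty$, then $\mathbb P_n(E_n)\to0$ if and only if $\mathbb Q_n(E_n)\to0$.

*Proof.* Hölder's inequality gives $\mathbb P_n(E)\le(e^{\mathsf R_\alpha}\mathbb Q_n(E))^{1-1/\alpha}$, and $\alpha$ is arbitrary in (3). The remaining implication follows from (4) and the inequality $\mathbb Q_n(E)\log(1/\mathbb P_n(E))\le\mathsf{KL}(\mathbb Q_n\|\mathbb P_n)+\log2$. ∎

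Thus an error exponent proved under $\mathbb Q_n$ holds under $\mathbb P_n$, whereas (1) gives only half of it.

The bounds (2) and (3) come from statements about individual instances. The *channel overlap matrix*
$$A_{jl}=\frac1n\int\frac{\mathrm dP_j\,\mathrm dP_l}{\mathrm d\overline P}$$
is positive semidefinite (PSD) and doubly stochastic. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues, and put
$$\tau=\operatorname{Tr}A,\qquad\Phi=\frac12\sum_{a=2}^n\log\min\Big\{\frac1{1-\lambda_a^2},\frac n\tau\Big\}.$$

**Theorem 1.4.** Inequalities (2) and (3) hold with $\Phi$ in place of $\mathsf V$ and $\tau$ in place of $1+\mathsf C$. In this form, (2) requires only $\mathsf D<\infty$, and (3) holds for arbitrary $P_1,\dots,P_n$.

Liang and Han [LH25, Theorem 1.5] proved that $\sup\mathsf R_2\ge\sup\frac12\sum_{a\ge2}\log\frac1{1-\lambda_a^2}$, with suprema over $n$ and $P_1,\dots,P_n\in\mathcal P$. Theorem 1.4 therefore gives
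$$\sup\mathsf R_2\le\sup\mathsf R_\alpha\le\sup\mathsf R_2+K\alpha^2e^\alpha(1+\mathsf C).$$
For $\mathcal P=\{\mathcal N(\theta,1):|\theta|\le\mu\}$ with $\mu\ge1$, one has $\mathsf C=O(\mu)$ and $\sup\mathsf R_2=\Theta(\mu^2)$ [LH25, Corollary 1.6]. For this family, the multiplier in (2) can be taken to be $e^{O(\mu^2)}$, and $\sup\mathsf R_\alpha\sim\sup\mathsf R_2$ as $\mu\to\infty$ for each fixed $\alpha\ge2$.

### 1.1 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max(x,0)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the PSD order. The submatrix of $B$ with rows $I$ and columns $S$ is $B_{I,S}$; we write $B_I$ when all columns are kept. The circular complex Gaussian law with mean $x$ and covariance $R$ is $\mathcal{CN}(x,R)$. The letters $C,K,K_0,K_1,\dots$ denote absolute constants.

### 1.2 Proof techniques

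The likelihood ratio is a normalized permanent of a random stochastic matrix $B$. Its second moment is again a permanent, that of $A$, and the spectral bounds of [HNW26a] rest on this identity. Higher moments lead to tensors instead. We therefore bound $L$ pointwise, using the following inequality.

**Theorem 1.5.** There is an absolute constant $K_0$ such that every $M\in\mathbb C^{m\times m}$ with $\|M\|<1$ satisfies
$$|\operatorname{Perm}M|\le\exp\big(-m+K_0\|M\|_F^2\big)\,\det(I-M^*M)^{-1/2}.$$

Two difficulties arise in applying it. First, a few rows of $B$ may have large norm, and deleting one costs a factor $e$. For (2), we recover this factor from the mass of the column that the deleted row occupies. The recovery is accurate enough for about $n^{1/3}$ rows.

Second, the random determinant can be zero. For (3), we add a diagonal regularizer chosen after seeing the data, and control the regularized determinant by a supermartingale.

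For (4), we construct a doubly stochastic matrix near $B$ and apply the van der Waerden inequality.

### 1.3 Related work

Dimension-free comparisons of $\mathbb P_n$ and $\mathbb Q_n$ were obtained by Ding [Din22] for two-point models and by Tang and Polyanskiy [TP23] for finite families of discrete laws, before the general bound (1). Liang and Han [LH25] sharpened (1) using partitions of $\mathcal P$ and higher-order Cheeger inequalities. Han and Niles-Weed [HNW26b] then proved
$$\chi^2(\mathbb P_n\|\mathbb Q_n)\le24\Big(\prod_{a\ge2}\frac1{1-\lambda_a}-1-\sum_{a\ge2}\lambda_a\Big),$$
together with a bound of order $\sum_{a\ge2}\lambda_a^2$ when that sum is small. In that regime, their second bound is stronger than ours at $\alpha=2$. These upper bounds concern forward divergences of order at most two, and do not imply (2), (4), or (3) for $\alpha>2$. Harchaoui, Liu and Pal [HLP20] prove a contiguity result for a related two-sample model.

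The determinant in Theorem 1.5 corresponds to the one in McCullagh's asymptotic formula for doubly stochastic matrices with moderate entries [McC14]. Our proofs borrow the following ideas.

- The Gaussian formula for permanents is used in [Gur03, HNW26a], and the reduction to PSD matrices is the Cauchy–Schwarz inequality of [MN62].
- Retaining the deficit in the AM–GM inequality is the idea behind [HNW26b, Theorem 1.1].
- Lemma 3.2 combines Hölder's inequality with Cauchy–Binet, as in work on Brascamp–Lieb inequalities [Bar98].
- Diagonal and log-determinant relaxations of PSD permanents appear in [AGOS17, AE26].
- Section 5 is in the spirit of the potential-function arguments of [BSS12, SV13].
- Section 6 combines the scaling bound of [LSW00] with a variant of the rounding procedure of [AWR17].

### 1.4 Organization

Section 2 deduces (2) and (3) from Theorem 1.4. Section 3 proves Theorem 1.5. Sections 4, 5 and 6 treat domination, Rényi divergences and the reverse divergence. Section 7 discusses tightness.

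## 2 The likelihood ratio and the overlap matrix

Let $f_j=\mathrm dP_j/\mathrm d\overline P$, and define
$$b(x)=\tfrac1n(f_1(x),\dots,f_n(x))^\top,\qquad\xi(x)=b(x)-\tfrac1n\mathbf 1.$$
We choose the densities so that $b(x)$ is a probability vector for every $x$. Let $B$ have rows $b_i=b(X_i)$, and put $\xi_i=\xi(X_i)$. As in [HNW26a],
$$L=\frac{n^n}{n!}\operatorname{Perm}B,\qquad\text{and}\qquad\frac{n^n}{n!}\le\frac{e^n}{\sqrt{2\pi n}}.\tag{5}$$
Since $L$ is symmetric, it has the same law under $\mathbb P_n$ as under $P_1\otimes\dots\otimes P_n$. **In Sections 4 and 5, unlabelled probabilities and expectations refer to this product measure**, under which the rows of $B$ are independent.

Under both this measure and $\mathbb Q_n$, we have $\sum_i\mathbb EF(b_i)=n\int F(b)\,\mathrm d\overline P$ for every bounded measurable $F$. In particular,
$$\sum_i\mathbb Eb_i=\mathbf 1,\qquad\sum_i\mathbb Eb_ib_i^\top=A,\qquad\sum_i\mathbb E\|b_i\|^2=\tau,\qquad\sum_i\mathbb E\|\xi_i\|^2=\tau-1.\tag{6}$$
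If $\mathsf D<\infty$, all $f_j$ are positive almost everywhere, and we put $g=\frac1n\sum_j1/f_j$.

**Lemma 2.1.** We have $\tau\le1+\mathsf C$ and $\lambda_2\le1-1/\Delta$. If $\mathsf D<\infty$, then
$$\sum_{a\ge2}\frac{\lambda_a}{1-\lambda_a}\le n\int g\,\|\xi\|^2\,\mathrm d\overline P\le\mathsf D.\tag{7}$$
Consequently $\Phi\le\mathsf V$.

*Proof.* The first two claims are from [HNW26a]. Indeed, $\tau-1=\frac1n\sum_j\chi^2(P_j\|\overline P)\le\mathsf C$. Also $A_{jl}\ge\frac1n(\int\sqrt{f_jf_l}\,\mathrm d\overline P)^2\ge\frac1{n\Delta}$, so $A-\mathbf 1\mathbf 1^\top/(n\Delta)$ is entrywise nonnegative with row sums $1-1/\Delta$.

For every $j$,
$$n\|\xi\|^2=\frac1n\sum_l(f_l-1)^2\le\frac1n\sum_l(f_l-f_j)^2.$$
Dividing by $f_j$, averaging over $j$ and integrating gives the second inequality in (7).

For the first, let $u\perp\mathbf 1$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. Put $y=\langle b,u\rangle=\langle\xi,u\rangle$ and $v=\sum_jb_j(u_j-y)^2$, where $b_j$ and $\xi_j$ denote coordinates in this paragraph. Then $n\int y^2\,\mathrm d\overline P=\lambda$ and $n\int v\,\mathrm d\overline P=1-\lambda$. Since $y=\sum_j\xi_j(u_j-y)$ and $\sum_j\xi_j^2/b_j=g-1$, Cauchy–Schwarz gives $y^2\le(g-1)v$. Hence $y^2\le\sqrt{(g-1)y^2}\sqrt v$, and a second application gives
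$$\lambda^2\le(1-\lambda)\,n\int(g-1)y^2\,\mathrm d\overline P.$$
Thus $\lambda/(1-\lambda)\le n\int gy^2\,\mathrm d\overline P$. Summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ proves (7).

Finally, comparing power series gives $\log\frac1{1-\lambda^2}\le\lambda\log\frac1{1-\lambda}$. Let $T=\tau-1$, which we may assume positive. The bound on $\lambda_2$ gives $2\Phi\le T\log\Delta$. Jensen's inequality with weights $\lambda_a/T$, together with (7), gives $2\Phi\le T\log(\mathsf D/T)$. Since $T\le\mathsf C\le\mathsf D$ and $x\log(e\mathsf D/x)$ increases on $(0,\mathsf D]$, we obtain $\Phi\le\mathsf V$. ∎

Thus Theorem 1.4 implies (2) and (3).

## 3 A permanent inequality for contractions

Let $v(z)=|z|^2-1-\log|z|^2$ for $z\in\mathbb C$. Then $v(z)\ge(|z|-1)^2$, and $v\ge1/2$ on the disc $|z|\le1/2$. To remove the singularity at zero, fix a smooth $\omega:\mathbb C\to[0,1]$ that vanishes for $|z|\le1/4$ and equals one for $|z|\ge1/2$. Put $w=\omega v+(1-\omega)/2$. With $\nabla^2$ denoting the Laplacian,
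$$\tfrac12(|z|-1)^2\le w\le v,\qquad\nabla^2w\ge4-Cw,\qquad|\nabla w|^2\le Cw.\tag{8}$$
To check the last two inequalities, note that for $|z|\ge1/2$ we have $\nabla^2w=4$ and $|\nabla w|=2\big||z|-|z|^{-1}\big|\le6\big||z|-1\big|$. On the remaining disc, $w\ge1/2$ and its derivatives are bounded.

For $z\in\mathbb C^m$, let $W(z)=\sum_jw(z_j)$. We bound Gaussian averages of $e^{-W}$, treating small and large variances separately.

### 3.1 Directions of small variance

**Lemma 3.1.** Let $\zeta\sim\mathcal{CN}(0,R)$, where $R$ has eigenvalues $r_a\in[0,1]$. For every $x\in\mathbb C^m$,
$$\mathbb Ee^{-W(x+\zeta)}\le\exp\Big(-e^{-C}W(x)-\sum_ar_a+\frac C2\sum_ar_a^2\Big).$$

*Proof.* Let $u_a$ be orthonormal eigenvectors of $R$, and let $\beta_a$ be independent complex Brownian motions with $\mathbb E|\beta_a(t)|^2=t$. For $t\in[0,1]$, put
$$z_t=x+\sum_a\beta_a\big((t-1+r_a)_+\big)u_a,\qquad\Pi_t=\sum_{a:\,r_a>1-t}u_au_a^*,\qquad\theta_t=e^{-C(1-t)}.$$
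Then $z_1$ has the law of $x+\zeta$. Consider
$$Y_t=\exp\Big(-\theta_tW(z_t)+\int_0^t\theta_s\operatorname{Tr}\Pi_s\,\mathrm ds\Big).$$
By Itô's formula, the drift of $Y_t$ divided by $Y_t$ is
$$-C\theta_tW-\frac{\theta_t}4\sum_j(\Pi_t)_{jj}\nabla^2w(z_{t,j})+\frac{\theta_t^2}4\|\Pi_t\nabla W\|^2+\theta_t\operatorname{Tr}\Pi_t.$$
Since $\Pi_t$ is a projection and $\theta_t\le1$, (8) bounds this by $(-C+C/4+C/4)\theta_tW\le0$. A nonnegative local supermartingale is a supermartingale, so $\mathbb EY_1\le Y_0$. To conclude, observe that
$$\int_0^1\theta_s\operatorname{Tr}\Pi_s\,\mathrm ds=\sum_a\int_0^{r_a}e^{-Cs}\,\mathrm ds\ge\sum_a\Big(r_a-\frac C2r_a^2\Big).\qquad∎$$

### 3.2 Directions of large variance

**Lemma 3.2.** Let $x\sim\mathcal{CN}(0,R)$, where $R$ has nonzero eigenvalues $r_1,\dots,r_d$. For every $\eta>0$,
$$\mathbb E\exp\Big(-\eta\sum_j(|x_j|-1)^2\Big)\le\prod_{a=1}^d\sqrt{\frac{16e}{\eta r_a}}.$$

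*Proof.* First let $Z\sim\mathcal{CN}(\mu,s^2)$ be a scalar. The density of $|Z|$ at $\rho$ is the arclength integral of $(\pi s^2)^{-1}e^{-|z-\mu|^2/s^2}$ over the circle $|z|=\rho$. Bounding arclength by $|\mathrm d\Re z|+|\mathrm d\Im z|$ shows that this density is at most $4/(\sqrt\pi s)$. Therefore, for every $\ell>0$ and every $\mu$,
$$\mathbb Ee^{-\eta(|Z|-1)^2/\ell}\le\frac4s\sqrt{\ell/\eta}.\tag{9}$$

Write $R=U\operatorname{diag}(r_a)U^*$, where $U\in\mathbb C^{m\times d}$ has orthonormal columns. By Cauchy–Binet, $p(J)=|\det U_J|^2$ is a probability distribution on the $d$-element subsets $J$ of $[m]$. Let $\ell_j=\sum_{J\ni j}p(J)$, so that $\sum_j\ell_j=d$. All sums and products over $J$ below are restricted to $p(J)>0$. We have
$$\sum_j(|x_j|-1)^2\ge\sum_Jp(J)\sum_{j\in J}\frac{(|x_j|-1)^2}{\ell_j}.$$
The successive conditional variances of $(x_j)_{j\in J}$ have product $\det R_{J,J}=p(J)\prod_ar_a$. Apply Hölder's inequality over $J$, and then (9) to one coordinate at a time. The expectation in the lemma is at most
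$$\prod_J\Big[\Big(\frac{16}\eta\Big)^d\frac{\prod_{j\in J}\ell_j}{p(J)\prod_ar_a}\Big]^{p(J)/2}=\Big(\prod_a\sqrt{\frac{16}{\eta r_a}}\Big)\exp\Big(\frac12\sum_j\ell_j\log\ell_j+\frac12\operatorname{Ent}(p)\Big),$$
where $\operatorname{Ent}$ is Shannon entropy. Subadditivity over the indicators of $\{j\in J\}$ gives $\operatorname{Ent}(p)\le\sum_j\ell_j\log(e/\ell_j)$. The last exponential is therefore at most $e^{d/2}$. ∎

### 3.3 Proof of Theorem 1.5

For $Z\sim\mathcal{CN}(0,I)$, Wick's formula gives $\operatorname{Perm}(XY^*)=\mathbb E\prod_j(XZ)_j\overline{(YZ)_j}$. Let $M=U\Sigma V^*$ be a singular value decomposition. Taking $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$, Cauchy–Schwarz gives
$$|\operatorname{Perm}M|^2\le\operatorname{Perm}(U\Sigma U^*)\operatorname{Perm}(V\Sigma V^*).$$
So we may assume that $M$ is PSD, with eigenvalues $\sigma_a\in[0,1)$.

Put $R=M(I-M)^{-1}$, whose eigenvalues are $r_a=\sigma_a/(1-\sigma_a)$. Use $|z|^2=e^{-1+|z|^2-v(z)}$ and absorb $e^{\|z\|^2}$ into the Gaussian density. This gives
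$$\operatorname{Perm}M=\mathbb E_{z\sim\mathcal{CN}(0,M)}\prod_j|z_j|^2\le\frac{e^{-m}}{\det(I-M)}\,\mathbb E_{z\sim\mathcal{CN}(0,R)}e^{-W(z)}.$$
Split $z=x+\zeta$ into independent parts along the eigenspaces with $\sigma_a>1/2$ and $\sigma_a\le1/2$, respectively. Apply Lemma 3.1 to $\zeta$, and then Lemma 3.2 to $x$ with $\eta=e^{-C}/2$. We obtain
$$\operatorname{Perm}M\le e^{-m}\prod_{\sigma_a\le1/2}(1+r_a)e^{-r_a+Cr_a^2/2}\prod_{\sigma_a>1/2}\sqrt{\frac{16e}{\eta\,\sigma_a(1-\sigma_a)}}.$$
A factor in the first product is at most $e^{2C\sigma_a^2}$. A factor in the second is at most $\sqrt{48e/\eta}\,(1-\sigma_a^2)^{-1/2}$, and there $\sigma_a^2>1/4$. For a suitable $K_0$, every factor is thus at most $e^{K_0\sigma_a^2}(1-\sigma_a^2)^{-1/2}$. ∎

### 3.4 Application to the likelihood ratio

For a set $\mathcal I$ of $n-k$ rows of $B$, write
$$c=\sum_{i\in\mathcal I}b_i,\qquad\widehat A=\sum_{i\in\mathcal I}b_ib_i^\top.\tag{10}$$
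Then $\sum_jc_j=n-k$ and $\widehat A\preceq\operatorname{diag}(c)$. Expanding the permanent along the other $k$ rows, each of which sums to one, gives
$$\operatorname{Perm}B\le\max_{|S|=n-k}\operatorname{Perm}B_{\mathcal I,S}.\tag{11}$$

**Lemma 3.3.** Let $\Gamma=\operatorname{diag}(\gamma_j)\succ\widehat A$, and suppose that $\log\gamma_j\le c_j-1+\ell_j$ for some numbers $\ell_j\ge0$. Then
$$\log L\le k-\frac12\log n+\frac12\sum_j\ell_j+K_0\operatorname{Tr}(\Gamma^{-1}\widehat A)+\frac12\log\frac{\det\Gamma}{\det(\Gamma-\widehat A)}.$$

*Proof.* The case $k=n$ follows from (5). Otherwise let $M=B_{\mathcal I}\Gamma^{-1/2}$. Then $\|M\|<1$, $\|M\|_F^2=\operatorname{Tr}(\Gamma^{-1}\widehat A)$, and $\det(I-M^\top M)=\det(\Gamma-\widehat A)/\det\Gamma$. For $|S|=n-k$,
$$\operatorname{Perm}B_{\mathcal I,S}=\operatorname{Perm}(M_{\mathcal I,S})\prod_{j\in S}\gamma_j^{1/2},\qquad\sum_{j\in S}\log\gamma_j\le\sum_j\ell_j.$$
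Deleting columns does not increase singular values. The claim follows from Theorem 1.5, (5) and (11). ∎

## 4 Domination

We prove the form of (2) stated in Theorem 1.4. In this section $\mathsf D$ may be any finite upper bound on the diameter. Put
$$t=\Big(\frac n{1+\mathsf D}\Big)^{1/3},\qquad\delta=\frac\tau t,\qquad\varepsilon=\frac1{14(1+\mathsf D)^2}.$$
We may assume that $n$ is large in terms of $\mathsf D$, since for smaller $n$ we can decrease $c_{\mathsf D}$ until (2) is trivial. In particular, assume $t\ge2/\varepsilon$. Lemma 2.1, convexity of $\chi^2$ and Cauchy–Schwarz give
$$\tau\le1+\mathsf D,\qquad1-\lambda_2\ge\frac1{1+\mathsf D},\qquad A_{jl}\le\frac{1+\mathsf D}n=t^{-3}.\tag{12}$$

Call an observation $x$, or its row, *light* if $\|b(x)\|^2\le\delta$, and *heavy* otherwise. Use the notation (10) with $\mathcal I$ the set of light rows.

### 4.1 A typical event

**Lemma 4.1.** With probability at least $1-2\exp(-c_{\mathsf D}n^{1/3})$,
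$$k\le2t,\qquad\operatorname{Tr}\widehat A\le2\tau,\qquad\min_jc_j\ge1-\frac2t,\qquad\widehat A\preceq A+\varepsilon^2I.\tag{13}$$

*Proof.* By (6), both $k$ and $\operatorname{Tr}\widehat A/\delta$ are sums of independent $[0,1]$-valued variables with total mean at most $t$. By the Chernoff bound, each exceeds $2t$ with probability at most $e^{-t/3}$.

Next, $\mathbb Ec_j=1-P_j(\text{heavy})$, and
$$P_j(\text{heavy})^2\le(1+\mathsf D)\,\overline P(\text{heavy})\le(1+\mathsf D)t/n=t^{-2}.$$
Independent nonnegative variables $V_i$ satisfy
$$\Pr\Big(\sum_i(V_i-\mathbb EV_i)\le-s\Big)\le\exp\Big(-\frac{s^2}{2\sum_i\mathbb EV_i^2}\Big),$$
as follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The summands of $c_j$ have total second moment at most $A_{jj}\le t^{-3}$. Hence $\Pr(c_j<1-2/t)\le e^{-t/2}$.

Finally, $\widehat A-\mathbb E\widehat A$ is a sum of independent centered symmetric matrices $Z_i$ with $Z_i\preceq\delta I$ and $\sum_i\mathbb EZ_i^2\preceq\delta A\preceq\delta I$. For such a sum, the matrix Bernstein inequality [Tro12, Theorem 1.4] states that
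$$\Pr\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big)\le n\exp\Big(-\frac{s^2/2}{\delta+\delta s/3}\Big).$$
Take $s=\varepsilon^2$ and use $\mathbb E\widehat A\preceq A$. The total failure probability is at most $2e^{-t/3}+ne^{-t/2}+ne^{-\varepsilon^4t/(3\tau)}$, which proves the lemma for large $n$. ∎

### 4.2 The likelihood ratio on the typical event

**Lemma 4.2.** If (13) holds, then $\log L\le\Phi+(3K_0+8)\tau$.

*Proof.* Fix $S$ with $|S|=n-k$. For $i\in\mathcal I$, let $h_i=\sum_{j\notin S}b_{ij}\in[0,1]$ be the mass that row $i$ loses. By (12) and (13),
$$\sum_{i\in\mathcal I}h_i=\sum_{j\notin S}c_j\ge k-4,\qquad\sum_{i\in\mathcal I}h_i^2=\mathbf 1_{S^c}^\top\widehat A\,\mathbf 1_{S^c}\le\frac{k^2}{t^3}+\varepsilon^2k\le3\varepsilon^2t.\tag{14}$$
Define a square matrix by $M_{ij}=e^{h_i/2}b_{ij}/\sqrt{c_j}$ for $i\in\mathcal I$ and $j\in S$. Since
$$\sum_{j\in S}\log c_j\le\sum_{j\in S}(c_j-1)=-\sum_{j\notin S}c_j,$$
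the first part of (14) gives
$$\operatorname{Perm}B_{\mathcal I,S}=\operatorname{Perm}(M)\prod_{i\in\mathcal I}e^{-h_i/2}\prod_{j\in S}c_j^{1/2}\le e^{4-k}\operatorname{Perm}M.\tag{15}$$
The factor $e^{-k}$ will cancel the cost of deleting the heavy rows.

We next bound the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $M$. By Cauchy–Schwarz,
$$\|Mu\|^2\le\sum_{i\in\mathcal I}e^{h_i}(1-h_i)\sum_{j\in S}\frac{b_{ij}u_j^2}{c_j}\le\|u\|^2,$$
so $\sigma_1\le1$. Let $F=\sum_{i\in\mathcal I}(e^{h_i}-1)b_ib_i^\top\succeq0$. Then $(M^\top M)_{jl}=(\widehat A+F)_{jl}/\sqrt{c_jc_l}$. By (13) and (14),
$$\operatorname{Tr}F\le2\sum_{i\in\mathcal I}h_i\|b_i\|^2\le2\sqrt{3\varepsilon^2t\cdot2\tau\delta}\le5\varepsilon\tau.$$
As $c_j\ge1-\varepsilon$, it follows that $\|M\|_F^2\le3\tau$. The Courant–Fischer principle also gives $(1-\varepsilon)\sigma_a^2\le\lambda_a+\varepsilon^2+5\varepsilon\tau$, and therefore $\sigma_a^2\le\lambda_a+7\varepsilon\tau$.

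By (12) and the choice of $\varepsilon$, we get $1-\sigma_a^2\ge(1-\lambda_a)/2$ for $a\ge2$. Considering the cases $\sigma_a^2\le1/2$ and $\sigma_a^2>1/2$ separately yields
$$-\log(1-\sigma_a^2)\le-\log(1-\lambda_a)+2\sigma_a^2\qquad(a\ge2).$$
Now apply Theorem 1.5 to $\sqrt{n/(n+1)}\,M$:
$$\log\operatorname{Perm}M\le\frac12-(n-k)+\frac12\log(n+1)+(3K_0+3)\tau-\frac12\sum_{a\ge2}\log(1-\lambda_a).$$
Since $n/\tau\ge t^3\ge1+\mathsf D$, the truncation in the definition of $\Phi$ is inactive. The last term is therefore at most $\Phi+\tau/2$. Combining this with (5), (11), (15) and $\tau\ge1$ proves the lemma. ∎

For every $s>0$, we have $\mathbb P_n(E)\le s\,\mathbb Q_n(E)+\mathbb P_n(L>s)$. Lemmas 4.1 and 4.2 thus prove the domination inequality.

## 5 Rényi divergences of all orders

Section 4 does not control moments, because $L$ may be exponentially large in $n$ on the exceptional event. We now develop a bound that is valid for every sample.

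### 5.1 A regularized determinant

Let $\psi(x)=x-1-\log x$ and $\varphi(x)=\psi(\min(x,1))$, with $\varphi(0)=\infty$. On $(0,\infty)$, the function $\varphi$ is nonincreasing and continuously differentiable, and $0\le\varphi\le\psi$. Fix $\kappa\in(0,1/20]$. For PSD $\Sigma$, define
$$\Psi(\Sigma)=\min_{\Lambda\succeq0\ \text{diagonal}}\Big\{\operatorname{Tr}\Lambda+\operatorname{Tr}\varphi\Big(\frac{\Sigma+\Lambda}\kappa\Big)\Big\}.$$
The objective is lower semicontinuous and coercive. So a minimizer $\Lambda$ exists, and $\Sigma+\Lambda\succ0$.

Let $N$ be obtained from $\Sigma+\Lambda$ by replacing each eigenvalue $\mu$ with $\min(\mu,\kappa)$, and put $H=N^{-1}-\kappa^{-1}I$. The derivative of the objective in $\Lambda_{jj}$ is $1-H_{jj}$, and it is nonnegative at the minimizer. Hence
$$N\preceq\Sigma+\Lambda,\qquad H\succeq0,\qquad H_{jj}\le1,\qquad\Psi(\Sigma)=\operatorname{Tr}\Lambda+\operatorname{Tr}\psi(N/\kappa).\tag{16}$$

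**Lemma 5.1.** For every set $\mathcal I$ of $n-k$ rows, in the notation (10),
$$\log L\le k-\frac12\log n+\frac12\Psi\big(\operatorname{diag}(c)-\widehat A\big)+\frac{K_1}\kappa\operatorname{Tr}\widehat A.$$

*Proof.* Let $\Sigma=\operatorname{diag}(c)-\widehat A$, with minimizer $\Lambda$. Apply Lemma 3.3 with $\Gamma=\operatorname{diag}(c)+\Lambda$ and $\ell_j=\Lambda_{jj}$. By (16),
$$\gamma_j\ge N_{jj}\ge1/(N^{-1})_{jj}\ge\kappa/2,$$
so $\operatorname{Tr}(\Gamma^{-1}\widehat A)\le2\operatorname{Tr}\widehat A/\kappa$.

Let $\mu_a$ be the eigenvalues of $\Gamma-\widehat A=\Sigma+\Lambda$, and let $s_a$ be the diagonal entries of $\widehat A$ in a corresponding orthonormal eigenbasis. Hadamard's inequality gives
$$\log\frac{\det\Gamma}{\det(\Gamma-\widehat A)}\le\sum_a\log\Big(1+\frac{s_a}{\mu_a}\Big)\le\sum_a\Big[\Big(\log\frac\kappa{e\mu_a}\Big)_++\frac{es_a}\kappa\Big].$$
Since $(-1-\log x)_+\le\varphi(x)$, the right side is at most $\operatorname{Tr}\varphi((\Sigma+\Lambda)/\kappa)+e\operatorname{Tr}\widehat A/\kappa$. The lemma follows with $K_1=2K_0+e/2$. ∎

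### 5.2 Revealing one row at a time

Fix $\alpha\ge2$, and set
$$\beta=\alpha-1,\qquad\kappa=\frac1{20\beta},\qquad K_2=K_1+1,\qquad\delta=\frac{\kappa^2}{K_2\beta}.$$
Define light and heavy rows using this new threshold $\delta$. Let $k_i$ be the indicator that row $i$ is heavy, and put
$$q_i=(1-k_i)\|b_i\|^2,\qquad Y_i=(1-k_i)\big(\operatorname{diag}(b_i)-b_ib_i^\top\big).$$
Bars denote expectations. By (6), $\sum_i\bar q_i\le\tau$ and $\sum_i\bar k_i\le\tau/\delta$. Consider the PSD matrices
$$\Sigma_i=\sum_{l\le i}Y_l+\kappa\sum_{l>i}\bar Y_l,\qquad0\le i\le n.$$

**Lemma 5.2.** Fix the first $i-1$ rows, and let $\Lambda,N,H$ correspond to $\Sigma_{i-1}$. Then $y=\operatorname{Tr}(HY_i)$ lies in $[0,1]$. With $\bar y=\operatorname{Tr}(H\bar Y_i)$,
$$\Psi(\Sigma_i)-\Psi(\Sigma_{i-1})\le-\frac y8+2\kappa\bar y+\frac{q_i}{8\kappa^2}+2\bar q_i.$$

*Proof.* We have $0\preceq Y_i\preceq(1-k_i)\operatorname{diag}(b_i)$. Hence $\|Y_i\|_F\le\sqrt{q_i}$, and $0\le y\le1$ by (16). For any PSD matrix $Y$,
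$$\|N^{-1/2}YN^{-1/2}\|_F=\|Y^{1/2}(\kappa^{-1}I+H)Y^{1/2}\|_F\le\kappa^{-1}\|Y\|_F+\operatorname{Tr}(HY).$$
Put $Z=\frac14Y_i-\kappa\bar Y_i$, and split $F=N^{-1/2}ZN^{-1/2}=F_1-F_2$ according to the two terms of $Z$. Both $F_1$ and $F_2$ are PSD, and
$$\|F_1\|_F\le\tfrac14\big(\sqrt{q_i}/\kappa+y\big),\qquad\|F_2\|_F\le\sqrt{\bar q_i}+\kappa\bar y\le2\kappa\le\tfrac12.$$
In particular, $F\succeq-\frac12I$ and $N+Z\succ0$. Since $\operatorname{Tr}(F_1F_2)\ge0$,
$$\|F\|_F^2\le\|F_1\|_F^2+\|F_2\|_F^2\le\frac{q_i}{8\kappa^2}+\frac y8+2\bar q_i+2\kappa^2\bar y.$$

Use the same $\Lambda$ in the definition of $\Psi(\Sigma_i)$. We have $\Sigma_i+\Lambda\succeq N+Z$. As $\varphi$ is nonincreasing and $\varphi\le\psi$,
$$\begin{aligned}\Psi(\Sigma_i)-\Psi(\Sigma_{i-1})&\le\operatorname{Tr}\psi\Big(\frac{N+Z}\kappa\Big)-\operatorname{Tr}\psi\Big(\frac N\kappa\Big)\\&=\frac{\operatorname{Tr}Z}\kappa-\log\det(I+F)\le-\operatorname{Tr}(HZ)+\|F\|_F^2.\end{aligned}$$
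The last step uses $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Substituting $\operatorname{Tr}(HZ)=y/4-\kappa\bar y$ finishes the proof. ∎

### 5.3 Proof of the Rényi bound in Theorem 1.4

Define
$$U_i=\frac12\Psi(\Sigma_i)+\sum_{l\le i}\Big(k_l+\frac{K_1q_l}\kappa\Big).$$
Lemma 5.1, applied to the light rows, gives $\log L\le U_n-\frac12\log n$. By Lemma 5.2 and the choice of parameters,
$$\beta(U_i-U_{i-1})\le\Big(\beta k_i-\frac y{16}+\frac{q_i}\delta\Big)+\frac{\bar y}{20}+\beta\bar q_i.$$
On a heavy row, $y=q_i=0$. On a light row, both $y$ and $q_i/\delta$ lie in $[0,1]$. In either case,
$$\exp\Big(\beta k_i-\frac y{16}+\frac{q_i}\delta\Big)\le e^\beta k_i+e^{-y/16}+\big(e^{q_i/\delta}-1\big)\le1+e^\beta k_i-\frac y{20}+\frac{2q_i}\delta.$$
Take expectations over row $i$ and use $1+x\le e^x$. The terms in $\bar y$ cancel, leaving
$$\mathbb E\big[e^{\beta(U_i-U_{i-1})}\,\big|\,b_1,\dots,b_{i-1}\big]\le\exp\big(e^\beta\bar k_i+3\bar q_i/\delta\big).$$
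The right side is deterministic. Iterating, and using $\mathsf R_\alpha=\beta^{-1}\log\mathbb EL^\beta$, we get
$$\mathsf R_\alpha(\mathbb P_n\|\mathbb Q_n)\le\frac12\Psi(\Sigma_0)-\frac12\log n+\frac{(e^\beta+3)\tau}{\beta\delta}.\tag{17}$$

It remains to bound $\Psi(\Sigma_0)$. Let $\Lambda_0=\sum_i\mathbb E[k_i\operatorname{diag}(b_i)]$. Then $\operatorname{Tr}\Lambda_0\le\tau/\delta$, and (6) gives $\sum_i\bar Y_i+\Lambda_0\succeq I-A$. Choosing $\Lambda=\kappa(\Lambda_0+\frac\tau nI)$ yields
$$\Psi(\Sigma_0)\le\frac{\kappa\tau}\delta+\kappa\tau+\sum_{a=1}^n\varphi\Big(1-\lambda_a+\frac\tau n\Big).$$
Every summand is at most $\varphi(\tau/n)\le\log(n/\tau)$. It is also at most
$$\varphi(1-\lambda_a)=-\lambda_a-\log(1-\lambda_a)\le-\log(1-\lambda_a^2).$$
The sum is therefore at most $\log n+2\Phi$. Since $1/\delta=400K_2\beta^3$, (17) becomes $\mathsf R_\alpha\le\Phi+K\alpha^2e^\alpha\tau$. This completes the proof of Theorem 1.4. ∎

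### 5.4 Small capacity

Assume $\mathsf C\le1/2$. We first show that, for an absolute constant $K_3\ge1$,
$$\mathbb P_n(L>K_3)\le(6e\mathsf C)^4.\tag{18}$$
The variable $V=\sum_i\min(1,24\|\xi_i\|^2)$ has mean at most $24\mathsf C$. The Chernoff bound gives $\Pr(V\ge4)\le(e\,\mathbb EV/4)^4\le(6e\mathsf C)^4$.

Suppose that $V<4$, and let $\mathcal I=\{i:\|\xi_i\|^2<1/24\}$. Then $k\le3$ and $\sum_{i\in\mathcal I}\|\xi_i\|^2\le1/6$. Apply Lemma 3.3 with
$$\gamma_j=(1+1/n)\max(c_j,1/e),\qquad\ell_j=1/n.$$
The matrix $M=B_{\mathcal I}\Gamma^{-1/2}$ has $\sigma_1^2\le n/(n+1)$. Its squared Frobenius distance from the rank-one matrix $\frac1n\mathbf 1\mathbf 1^\top\Gamma^{-1/2}$ is at most $e/6$, so $\sum_{a\ge2}\sigma_a^2\le1/2$. Thus $\|M\|_F^2\le3/2$ and $\det(I-M^\top M)\ge1/(2n+2)$. Lemma 3.3 now bounds $L$ by an absolute constant, which proves (18).

Write $\mathbb E_{\mathbb Q_n}L^\alpha-1=\mathbb E_{\mathbb Q_n}[L^\alpha-1-\alpha(L-1)]$. Apply Taylor's theorem on $\{L\le K_3\}$ and Cauchy–Schwarz under $\mathbb P_n$ on the complement:
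$$\mathbb E_{\mathbb Q_n}L^\alpha-1\le\alpha^2K_3^{\alpha-2}\chi^2(\mathbb P_n\|\mathbb Q_n)+(6e\mathsf C)^2e^{(\alpha-1)\mathsf R_{2\alpha-1}(\mathbb P_n\|\mathbb Q_n)}.$$
By (1), $\chi^2\le20\mathsf C^2$. Since $\sum_{a\ge2}\lambda_a\le1/2$, Theorem 1.4 bounds $\mathsf R_{2\alpha-1}$ in terms of $\alpha$ alone. Hence $\mathsf R_\alpha\le K_\alpha\mathsf C^2$. ∎

## 6 The reverse divergence

We prove (4). In this section expectations are under $\mathbb Q_n$, and $B$ is almost surely entrywise positive.

**Lemma 6.1.** For every doubly stochastic matrix $M$,
$$-\log L\le\sum_{i,j}M_{ij}\log\frac{M_{ij}}{b_{ij}}.$$

*Proof.* By Sinkhorn's theorem [Sin64], there are positive $x_i,y_j$ for which $G_{ij}=x_ib_{ij}y_j$ is doubly stochastic. The van der Waerden inequality $\operatorname{Perm}G\ge n!/n^n$ [Ego81, Fal81] gives
$$-\log L\le\sum_i\log x_i+\sum_j\log y_j=\sum_{i,j}M_{ij}\log\frac{G_{ij}}{b_{ij}}.$$
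Now add the nonnegative quantity $\sum_{i,j}M_{ij}\log(M_{ij}/G_{ij})$. ∎

To construct $M$, let $c=\sum_{i=1}^nb_i$ and $d=c-\mathbf 1=\sum_i\xi_i$. Put
$$\eta_j=\frac{(d_j)_+}{c_j},\qquad\rho_i=\sum_jb_{ij}\eta_j,\qquad\nu_j=(-d_j)_+,\qquad\widetilde M_{ij}=(1-\eta_j)b_{ij}+\frac{\rho_i+\nu_j}n.$$
Since $\sum_jd_j=0$, we have $\sum_i\rho_i=\sum_j\nu_j$. All row and column sums of the nonnegative matrix $\widetilde M$ therefore equal $s=1+\frac1n\sum_j\nu_j\ge1$. For $M=\widetilde M/s$,
$$\sum_{i,j}\Big(\widetilde M_{ij}\log\frac{\widetilde M_{ij}}{b_{ij}}-\widetilde M_{ij}+b_{ij}\Big)=s\sum_{i,j}M_{ij}\log\frac{M_{ij}}{b_{ij}}+n(s\log s-s+1).$$
Both terms on the right are nonnegative. Lemma 6.1 and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$ thus give
$$-\log L\le\sum_{i,j}\frac{(\widetilde M_{ij}-b_{ij})^2}{b_{ij}}\le\|d\|^2+2\sum_ig(X_i)\rho_i^2+\frac2n\sum_{i,j}\frac{\nu_j^2}{f_j(X_i)}.\tag{19}$$
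Here we used $(x-y)^2\le x^2+y^2$ for $x,y\ge0$, and $\sum_jc_j\eta_j^2\le\|d\|^2$.

The $\xi_i$ are independent and centered, so $\mathbb E\|d\|^2=\tau-1\le\mathsf C$. The vector $d^{(i)}=d-\xi_i$ is independent of $X_i$ and also satisfies $\mathbb E\|d^{(i)}\|^2\le\mathsf C$. Since $\eta_j,\nu_j\le|d_j|$ and $\|b_i\|\le1$,
$$\rho_i^2\le2\sum_lb_{il}\big(d^{(i)}_l\big)^2+2\|\xi_i\|^2,\qquad\nu_j^2\le2\big(d_j^{(i)}\big)^2+2\xi_{ij}^2.$$

By convexity, $\chi^2(\overline P\|P_j)\le\mathsf D$. This gives
$$\int\frac{\mathrm d\overline P}{f_j}\le1+\mathsf D,\qquad\int\frac{(f_j-1)^2}{f_j}\,\mathrm d\overline P\le\mathsf D.$$
Also $\int f_l^2/f_j\,\mathrm d\overline P\le1+\mathsf D$, so Cauchy–Schwarz gives $\int f_l/f_j\,\mathrm d\overline P\le1+\mathsf D$. Hence $\mathbb E[g(X_i)b_{il}]\le(1+\mathsf D)/n$. Together with (7), these estimates yield
$$\mathbb E\sum_ig(X_i)\rho_i^2\le2(1+\mathsf D)\mathsf C+2\mathsf D,\qquad\frac1n\,\mathbb E\sum_{i,j}\frac{\nu_j^2}{f_j(X_i)}\le2(1+\mathsf D)\mathsf C+\frac{2\mathsf D}n.$$
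Taking expectations in (19), we conclude that
$$\mathsf{KL}(\mathbb Q_n\|\mathbb P_n)\le9\mathsf C+8\mathsf C\mathsf D+8\mathsf D\le(17+8\mathsf C)\mathsf D.$$
This completes the proof of Theorem 1.2. ∎

## 7 Discussion

### 7.1 Tightness of the exponent $1/3$

**Proposition 7.1.** For every large $n$, there are $P_1,\dots,P_n$ of $\chi^2$ diameter at most $2$ and an event $E$ such that
$$\mathbb P_n(E)\ge\exp\big(-O(n^{1/3}\log n)\big),\qquad\mathbb P_n(E)\ge\tfrac1{2e}\,e^{\sqrt{\log n}}\,\mathbb Q_n(E).$$
Consequently, (2) fails with $n^{1/3}$ replaced by any larger power of $n$, whatever constants depending only on a bound for $\mathsf D$ are used.

*Proof.* Let $k=\lceil n^{1/3}\rceil$, and use the alphabet $[k]\cup\{+,-\}$. For $j\in[k]$, set $P_i(j)=n^{-2}$ if $i=j$, and $P_i(j)=n^{-4}$ otherwise. Split the remaining mass between $+$ and $-$ in the ratio $3:1$ if $i\le k$, and equally if $i>k$. The $\chi^2$ diameter is at most $4/3+o(1)$.

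Let $\ell=\lfloor(n-k)/2-n^{2/3}\sqrt{\log n}\rfloor$. Let $E$ be the event that each $j\in[k]$ occurs exactly once and $+$ occurs exactly $\ell$ times. By Stirling's formula,
$$p:=n^{-2k}\binom{n-k}\ell2^{-(n-k)}\ge\exp\big(-O(n^{1/3}\log n)\big).$$
The outcomes in which $P_j$ produces the symbol $j$ for every $j\le k$ show that $\mathbb P_n(E)\ge(1-kn^{-4})^np\ge p/2$.

On the other hand, $n\overline P(j)\le n^{-2}(1+1/n)$ and $\overline P(\pm)\le\frac12(1\pm\frac k{2n})$. Therefore
$$\mathbb Q_n(E)\le e\,p\,\exp\Big(-\frac k{2n}(n-k-2\ell)\Big)\le e\,p\,e^{-\sqrt{\log n}}.\qquad∎$$

### 7.2 Tightness in the capacity and the diameter

For $m\ge2$ and $0<\epsilon\le1/4$, let $\mathcal P$ consist of the laws $(1-\epsilon)\delta_j+\epsilon\,\mathrm{Unif}[m]$, $j\in[m]$. Then
$$(1-\epsilon)^2(m-1)\le\mathsf C\le m-1,\qquad(1-\epsilon)^2m/\epsilon-1\le\mathsf D\le m/\epsilon.$$
Thus $\mathsf C\asymp m$ and $\mathsf D/\mathsf C\asymp1/\epsilon$, with $\mathsf D/\mathsf C\le4/\epsilon$.

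Use each law $n/m$ times, and let $n\to\infty$. The centered histogram, multiplied by $\sqrt{m/n}$ and viewed in $\mathbf 1^\perp$, converges to $\mathcal N(0,I_{m-1})$ under $\mathbb Q_n$. Under $\mathbb P_n$ it converges to $\mathcal N(0,vI_{m-1})$, where $v=1-(1-\epsilon)^2\le2\epsilon$. Rényi divergences increase with the order, satisfy data processing, and are weakly lower semicontinuous [vEH14]. We obtain the following.

- Testing small balls around the origin shows that any multiplier in (2) is at least $v^{-(m-1)/2}\ge(\mathsf D/(8\mathsf C))^{\mathsf C/2}$.
- For $\alpha\ge2$, $\liminf\mathsf R_\alpha(\mathbb P_n\|\mathbb Q_n)\ge\frac{m-1}2\log\frac1{v(2-v)}\ge\frac{\mathsf C}2\log\frac{\mathsf D}{16\mathsf C}$.
- For small $\epsilon$, $\liminf\mathsf{KL}(\mathbb Q_n\|\mathbb P_n)\ge\frac{m-1}2(v^{-1}-1+\log v)\ge\mathsf D/10$.
- If $\alpha>1$ and $v\le1-1/\alpha$, then $\mathsf R_\alpha(\mathbb Q_n\|\mathbb P_n)\to\infty$.

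The last point and the example in the introduction show that the range of orders in Theorem 1.2 is complete. Finite $\chi^2$ diameter guarantees a dimension-free bound exactly for forward orders $\alpha<\infty$ and reverse orders $\alpha\le1$.

### 7.3 Tightness in the order

Let $\alpha\ge3$, $p=e^{2-\alpha}$, and $P_j=(1-p)\delta_0+p\delta_j$ for $j\in[n]$. This family has $\mathsf C=(n-1)p$ and $\Delta=(1-p)^{-2}$, so $\mathsf V\le\mathsf C$. With $\mathbb P_n$-probability $p^n$, no observation equals $0$, and then $L=n^n/n!$. Hence
$$\mathsf R_\alpha(\mathbb P_n\|\mathbb Q_n)\ge\log\frac{n^n}{n!}+\frac{n\log p}{\alpha-1}=\frac n{\alpha-1}-O(\log n).$$
Letting $n\to\infty$ shows that the coefficient of $1+\mathsf C$ in (3) must be at least $e^{\alpha-2}/(\alpha-1)-1$. Our coefficient is therefore optimal up to a factor polynomial in $\alpha$.

### 7.4 Open questions

We do not know whether the factor $17+8\mathsf C$ in (4) can be replaced by an absolute constant. We also do not know whether the remainder $\tau$ in the Rényi bound of Theorem 1.4 can be replaced by $\sum_{a\ge2}\lambda_a^2$, with a coefficient depending only on $\alpha$.
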